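# Nearly Tight and Unconditional Separations for the Computational Min-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer with few gates may recover far less entanglement than a state contains. The loss is measured by the gap between the computational and the ordinary conditional min-entropy. We determine the largest possible gap for $n$-qubit states cut into equal halves. Given $k=\mathrm{poly}(n)$ copies and $s$ gates, with $s$ between a constant multiple of $kn$ and $2^n$, it is $n-\log s\pm O(\log\log s)$ bits per copy. The upper bound holds for every state. The lower bound is attained by pure states with preparation circuits of size $s\cdot\mathrm{poly}(n)$. For polynomial $s$ this asymptotically doubles the pure-state gap of Yángüez, Avidan, Kochanowski and Hahn. The same construction gives their separation for efficiently preparable mixed states without the Learning with Errors assumption, and with negligible instead of inverse-polynomial error. As in their work, the states are chosen after the gate budget. Lastly, for polynomial budgets, we construct Hamiltonians whose Gibbs states have almost maximal gaps, using either logarithmic range and low constant temperature, or non-geometric few-body terms and inverse-polynomial temperature.

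## I. Efficiently accessible quantum correlations

Entanglement is useful only to a party who can bring it into a standard form, and in a large system this may take more gates than are available. The conditional min-entropy $H_{\min}(A|B)$ measures how well the holder of $B$ can produce a maximally entangled state with $A$ [2]. Allowing that party only $s$ gates gives the computational min-entropy $H^{(s)}_{\min}(A|B)$ of Avidan, Hahn, Renes and Arnon [3]. For two halves of $n_A=n/2$ qubits, both range between $-n_A$ and $n_A$ per copy. We ask how far apart they can be.

Yángüez, Avidan, Kochanowski and Hahn [1] proved three separations for $k=\mathrm{poly}(n)$ copies and a fixed polynomial budget $s$. They obtained a gap of about $n/2$ per copy for pure states, a gap of $n-\omega(\log n)$ for mixed states, and efficiently preparable versions of both under subexponential Learning with Errors (LWE). We strengthen these results and prove a matching converse.

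| | Ref. [1] | This work |
|---|---|---|
| $H^{(s)}_{\min}/k$ for pure states with $H_{\min}/k=-n_A+O(1)$ | $\ge-\omega(\log n)$ | $\ge n_A-O(\log n)$ |
| Assumption for efficient preparation | subexponential LWE | none |
| $kn_A-H^{(s)}_{\min}$ for efficiently preparable mixed states | $O(n^{-c})$ | negligible |
| Gap per copy of an arbitrary state | at most $n$ (trivial) | at most $n-\log s+O(\log\log s)$ |

Our bounds also cover exponential budgets. Roughly, each doubling of the budget reveals one more bit per copy of the best-hidden states. Ref. [1] also asks whether Gibbs states of local Hamiltonians show comparable separations. We show that they do for two engineered families.

Related work treats distillation by efficient local operations and classical communication, for pure states [4] and for mixed states [5]. The latter finds a transition at superpolynomial rank, as we do for the min-entropy. Hamiltonians with cryptographically hidden ground-state entanglement appear in [6, 7]. These works concern constant error or distinguishing advantage, whereas $H^{(s)}_{\min}$ requires multiplicative control of exponentially small fidelities.

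Several of our tools are borrowed. Combining moment bounds with a union bound over circuits is the method of [1], and of [8] for designs. Indeed, the Haar moment estimate in [1] already allows a stronger pure-state bound than the one stated there. Phase states come from [9, 10]. Our converse is a quantum counterpart of the optimal approximation bounds for Boolean functions [11]. It uses sign rounding in a random basis, as in state synthesis [12], random combinations and truncation, as in the noncommutative Grothendieck problem [13], and randomized Hadamard transforms [14]. The few-body Hamiltonian is a history-state construction [15] with a constant-weight clock [16, 17].

### A. Complexity-Constrained Quantum Operations

Throughout, $A$, $B$ and $A'$ have $n_A=n/2$ qubits each, $d=2^{n_A}$, $D=2^n$, and logarithms are to base 2. Fix a finite gate set $\mathcal G$ containing the Hadamard, CNOT and $\pi/8$ gates. Constants may depend on $\mathcal G$.

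Following [1, Definition B.6], let $\mathcal T_{s,k}$ be the set of channels $B^k\to A'^k$ that append ancillas in the state $|0\rangle$, apply at most $s$ gates, and discard all but a freely chosen ordered list of output qubits. Every gate is counted, including those used for classical processing.

## II. Computational min-entropy

Let $|\Omega\rangle$ be the standard maximally entangled state on $A^kA'^k$, and put
$$F_T(\sigma)=\langle\Omega|(\mathrm{Id}\otimes T)(\sigma)|\Omega\rangle .$$

**Definition II.1** ([3]; [1, Theorem II.2])**.**
$$H^{(s)}_{\min}(A^k|B^k)_\sigma=-\log\Big(d^k\max_{T\in\mathcal T_{s,k}}F_T(\sigma)\Big).$$

The channel may depend on the state in any way, in particular on a description of its preparation. Maximizing over all channels gives $H_{\min}$ [2]. We denote the gap per copy by
$$\Gamma_{s,k}(\rho)=\frac1k\Big[H^{(s)}_{\min}(A^k|B^k)_{\rho^{\otimes k}}-H_{\min}(A^k|B^k)_{\rho^{\otimes k}}\Big].$$
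Our first result limits how much any state can hide.

**Theorem II.2.** *For every $c>0$ there is a constant $C$ such that the following holds for all large $n$. If $k\le n^c$ and $Ckn\le s\le2^n$, then every $n$-qubit state $\rho_{AB}$ satisfies*
$$\Gamma_{s,k}(\rho)\le n-\log s+C\log\log s .$$
*If moreover $k=1$ and $s\le 2^{n/2}/n$, then $\Gamma_{s,1}(\rho)\le n-\log(s\log s)+C$.*

The proof is in Section B.

## III. Computationally Hidden Quantum Correlations

### A. Pure States

Pure states already reach the limit of Theorem II.2.

**Theorem III.1.** *Let $kn\le s\le2^n$. There is an $n$-qubit pure state $\psi$ with*
$$H_{\min}(A^k|B^k)_{\psi^{\otimes k}}\le-k(n_A-\log3),$$
$$H^{(s)}_{\min}(A^k|B^k)_{\psi^{\otimes k}}\ge k\big(n_A-\log(s\log s)-O(1)\big).$$

In particular, for one copy and $Cn\le s\le2^{n/2}/n$, the largest gap equals $n-\log(s\log s)$ up to an additive constant.

### B. Mixed States

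Mixing trades entanglement for concealment, at a rate of one bit for one bit.

**Theorem III.2.** *Let $n,k,s$ be as in the first part of Theorem II.2, and let $-n_A+2\le h\le n_A$. Then*
$$\max_{\rho:\;H_{\min}(A|B)_\rho\le h}\ \frac1kH^{(s)}_{\min}(A^k|B^k)_{\rho^{\otimes k}}=\min\{n_A,\ h+n-\log s\}\pm O(\log\log s).$$

### C. Efficiently Preparable States

Both lower bounds come from one construction, which needs no hardness assumption.

**Theorem III.3.** *Let $n\le s\le2^n$ and let $0\le m\le n$ be an integer. There is an ensemble of $n$-qubit states $\rho_f$ of rank at most $2^m$, indexed by a uniformly random key $f$, with the following properties.*

1. *The state $\rho_f$ is prepared exactly by a circuit of size $O(sn^4)$ and depth $O(\log^2s)$. The circuit is efficiently computable from $f$ and uses ancillas and Hadamard, NOT, CNOT, Toffoli and single-qubit phase gates.*
2. *With probability at least $1-3\cdot2^{-n}$, simultaneously for all $k\le s/n$,*
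$$H_{\min}(A^k|B^k)_{\rho_f^{\otimes k}}\le-k\big(n_A-\log(2^m+2)\big),$$
$$H^{(s)}_{\min}(A^k|B^k)_{\rho_f^{\otimes k}}\ge k\Big(n_A-2\log\big(1+C'\sqrt{2^{-m}s\log s}\,\big)\Big),$$
*where $C'$ depends only on $\mathcal G$.*

*Compiling the preparation into $\mathcal G$ gives size $s\cdot\mathrm{poly}(n)$ and weakens each bound by $O(k2^{-n})$.*

Taking $s=\max\{p,kn\}$ gives the following improvement of [1, Theorem III.3].

**Corollary III.4.** *Let $p$ and $k$ be polynomials in $n$, and let $m=\omega(\log n)$ with $m\le n$. There is an ensemble with polynomial-size preparation circuits such that, except with negligible probability,*
$$H_{\min}(A^k|B^k)\le-k(n_A-m)+\mathrm{negl}(n),\qquad H^{(p)}_{\min}(A^k|B^k)\ge kn_A-\mathrm{negl}(n).$$

No choice $m=O(\log n)$ works for all polynomials $p$. Indeed, if $H_{\min}(A|B)\le-n_A+c\log n$, then Theorem II.2 with $p=n^{c+2}$ gives $H^{(p)}_{\min}(A|B)\le n_A-2\log n$ for large $n$.

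Theorems III.1–III.3 are proved in Section C. The error becomes negligible because we estimate centered moments, whose order can stay polynomial however small the error is.

### D. Gibbs States

Write $\rho_\beta=e^{-\beta\mathsf H}/\operatorname{Tr}e^{-\beta\mathsf H}$. First arrange the qubits as a ladder whose two legs are $A$ and $B$. A term has *range* $\ell$ if it acts within $\ell$ consecutive rungs.

**Theorem III.5.** *Let $n$ be large and $kn\le s\le2^n$.*

*(a) If $\ell\ge\log s$ divides $n_A$, there is a sum $\mathsf H$ of $n$ commuting projectors of range $\ell$ such that, for every $\beta\ge0$,*
$$H_{\min}(A^k|B^k)_{\rho_\beta^{\otimes k}}\le-kn_A\Big(1-2\log(1+e^{-\beta})-\frac{\log3}{\ell}\Big),$$
$$H^{(s)}_{\min}(A^k|B^k)_{\rho_\beta^{\otimes k}}\ge kn_A\Big(1-O\Big(\frac{\log s}{\ell}\Big)\Big).$$

*(b) If $s\ge(kn)^2$, then for every $\ell$ and every sum of at most $n$ commuting terms $0\le h_i\le\mathbb 1$ of range $\ell$,*
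$$\Gamma_{s,k}(\rho_\beta)=O\big(n(1+\beta\ell)/\log s\big).$$

Thus, for commuting ladders at fixed $\beta>0$ and $s\ge(kn)^2$, range of order $\log s$ is necessary and sufficient for an extensive gap. The gap in (a) exceeds $(1-\varepsilon)n$ once $\beta$ and $\ell/\log s$ are large constants. At lower temperature, few-body terms suffice.

**Theorem III.6.** *Fix polynomials $p$ and $k$. For every large $n$ of the form $2\ell^2$ there is a Hamiltonian on the $n$ qubits of $AB$ with a unique ground state and an inverse-polynomial spectral gap, and a number $\beta_0=\mathrm{poly}(n)$, such that for all $\beta\ge\beta_0$,*
$$H_{\min}(A^k|B^k)_{\rho_\beta^{\otimes k}}\le-k\big(n_A-O(\sqrt n\log n)\big),$$
$$H^{(p)}_{\min}(A^k|B^k)_{\rho_\beta^{\otimes k}}\ge k\big(n_A-O(\sqrt n\log n)\big).$$
*The Hamiltonian has polynomially many terms of norm $O(1)$, each on $O(1)$ qubits, with no geometric constraint. The constants depend on $p$ and $k$.*

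Both theorems are proved in Section D.

## IV. Discussion and open problems

For balanced bipartitions, the extremal relation between the two min-entropies is now known to within $O(\log\log s)$ bits per copy. It would be interesting to reduce this uncertainty to a constant in the whole range.

The order of quantifiers matters. Here, as in [1, Theorems E.10 and E.12], the ensemble is chosen after the budget, and its preparation uses more gates than the observer has. A slightly superpolynomial $s$ in Theorem III.3 gives one family that works against all polynomial budgets, at slightly superpolynomial preparation cost. We do not obtain such a family at a fixed polynomial cost.

Our Hamiltonians are engineered. The ladder consists of mutually uncoupled blocks, and the few-body model contains a clock. The question of [1] remains open for natural models, and for constant-range interactions at constant temperature beyond commuting ladders.

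---

# Supplemental Material

## A. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathsf W$ for a tensor power of the Hadamard gate. A *sign matrix* is a diagonal matrix with entries $\pm1$. Random signs are always uniform and independent.

Let $F_*(\rho)$ be the maximum of $F_T(\rho)$ over all channels, so that $H_{\min}(A|B)=-\log(dF_*)$. The min-entropy is additive on tensor products and is at most $H(AB)-H(B)$, where $H$ is the von Neumann entropy [18].

We have $F_T(\sigma)=\operatorname{Tr}[M_T\sigma]$ with $M_T=(\mathrm{Id}\otimes T^*)(|\Omega\rangle\langle\Omega|)$. Since $T^*$ is unital and $\dim A=\dim B$, the operator $M_T$ is a density operator. Outputting a uniformly random basis state gives fidelity $1/D$ per copy. Hence
$$1/D\le F_*(\rho)\le\|\rho\|.\tag{A.1}$$
Some fixed basis state does at least as well, so $H^{(s)}_{\min}(A^k|B^k)\le kn_A$ when $s\ge Ckn$.

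We use the following known results.

**Fact A.1** ([19, Theorem 1.5])**.** Let $B_u$ be matrices of a common shape with at most $d$ rows and columns. Let $\sigma^2=\max\{\|\sum_u B_uB_u^\dagger\|,\|\sum_u B_u^\dagger B_u\|\}$. For random signs $\epsilon_u$,
$$\Pr\Big[\Big\|\sum_u\epsilon_uB_u\Big\|>\tau\sigma\Big]\le2d\,e^{-\tau^2/2}.$$

**Fact A.2** (Bonami's lemma [20, Chapter 9])**.** A real polynomial $g$ of degree at most $r$ in random signs satisfies $\mathbb Eg^4\le9^r(\mathbb Eg^2)^2$. By the triangle inequality in $L^2$, a sum $\xi$ of squares of such polynomials satisfies $\mathbb E\xi^2\le9^r(\mathbb E\xi)^2$.

**Fact A.3.**

1. Every Boolean function of $\log N$ bits has a circuit of size $O(N/\log N)$ [21].
2. A list of $u$ records can be sorted by $O(u\log^2u)$ comparators [22].
3. An isometry $\mathbb C^b\to\mathbb C^{d}$ consists of the first $b$ columns of a product of $O(db)$ two-level unitaries. Each of these can be approximated within $\varepsilon$, up to a global phase, by $\mathrm{poly}(\log d,\log(1/\varepsilon))$ gates from $\mathcal G$ [23, Section 4.5 and Appendix 3].

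## B. Computational Min-Entropy: the Universal Bound

### B.1 Small budgets

**Lemma B.1.** *Let $2\le N\le d$ be a power of two. For every $\rho$ there is a unitary $V$ on $B$ with*
$$F_V(\rho)\ge\frac{N}{324D}F_*(\rho).$$
*It can be implemented exactly with $O(n+N/\log N)$ gates, and $V^{\otimes k}$ with $O(kn+(N+k)\log^3(N+k))$ gates.*

*Proof.* Write a top eigenvector of $\rho$ as $\sum_x|x\rangle\otimes X|x\rangle$, with $\|X\|_2=1$. By (A.1), every unitary $V$ satisfies
$$F_V(\rho)\ge F_*(\rho)\,|\operatorname{Tr}VX|^2/d .$$

Let $d'=d/N$ and expand $X=\sum_PX_P\otimes P$ over the $d'^2$ Pauli strings on the last $\log d'$ qubits. Since $d'\sum_P\|X_P\|_2^2=1$, there is a $P$ for which $Y=d'X_P$ satisfies $\|Y\|_2^2\ge N/d$. Moreover $\operatorname{Tr}[(V_0\otimes P)X]=\operatorname{Tr}V_0Y$ for every $V_0$.

For random $N\times N$ sign matrices $\Sigma_1,\Sigma_2$, put $z_x=\langle x|\mathsf W\Sigma_1Y\Sigma_2\mathsf W|x\rangle$. Then $\mathbb E|z_x|^2=\|Y\|_2^2/N^2$. Hölder's inequality and Fact A.2 give
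$$\mathbb E|z_x|\ge\frac{(\mathbb E|z_x|^2)^{3/2}}{(\mathbb E|z_x|^4)^{1/2}}\ge\frac{\|Y\|_2}{9N}.$$
Fix signs with $\sum_x|z_x|\ge\|Y\|_2/9$. Let $\Sigma_3$ contain the signs of the real parts of the $z_x$, or of their imaginary parts, whichever have the larger absolute sum. Then $V_0=\Sigma_2\mathsf W\Sigma_3\mathsf W\Sigma_1$ satisfies $|\operatorname{Tr}V_0Y|\ge\|Y\|_2/18$. So $V=V_0\otimes P$ has the claimed fidelity.

A sign matrix $(-1)^{g(x)}$ is implemented by computing $g$ reversibly, applying $Z$, and uncomputing. Fact A.3(1) gives the first gate count.

For $k$ copies we must compute $g(x_1)\oplus\dots\oplus g(x_k)$. Form a list of the $N$ table entries $(x,g(x))$ and the $k$ queries, each a record of $O(\log N)$ bits. Sort it by address, with table entries first in case of a tie. In one sweep, copy the value of the preceding record into each query, and then take the parity over the queries. Fact A.3(2) gives the second count. ∎

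### B.2 Large budgets

For larger budgets we round the optimal channel itself. Fix a power of two $b\le d$. Let $\Pi_1,\dots,\Pi_{d/b}$ project onto consecutive groups of $b$ basis vectors. "Block diagonal" refers to these blocks.

**Lemma B.2.** *Let $\mathcal Q$ be a positive semidefinite Hermitian quadratic form on $d\times d$ matrices. Suppose that*
$$\sum_iG_i^\dagger G_i\le\mathbb 1,\qquad\sum_iG_iG_i^\dagger\le\frac{2d}b\,\mathbb 1.\tag{B.1}$$
*Then there are a block-diagonal unitary $V_0$ and unitaries $U,U'$, each of the form $\mathsf W\Sigma_2\mathsf W\Sigma_1$ with sign matrices $\Sigma_1,\Sigma_2$, such that*
$$\mathcal Q(U^\dagger V_0U')\ge\frac{c_0\,b}{d\,n^3}\sum_i\mathcal Q(G_i),$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Choose $U,U'$ with independent random signs, and let $K=\sum_i\epsilon_iG_i$ with further random signs. Define
$$\Theta=\sum_j\Pi_jUKU'^\dagger\Pi_j,\qquad\xi=\mathcal Q(U^\dagger\Theta U').$$

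*Mean.* The diagonal entries of $\mathsf W\Pi_j\mathsf W$ equal $b/d$, so $\mathbb E\,U^\dagger\Pi_jU=(b/d)\mathbb 1$. Hence $\mathbb E[U^\dagger\Theta U'\mid K]=(b/d)K$. By convexity,
$$\mathbb E\xi\ge(b/d)^2\,\mathbb E\mathcal Q(K)=(b/d)^2\sum_i\mathcal Q(G_i).\tag{B.2}$$

*Norm.* We claim that $\|\Theta\|\le\kappa$ for some $\kappa=O(n^{3/2}\sqrt{b/d})$, except with probability $\eta=9^{-9}/4$. We apply Fact A.1 a total of $O(d^2)$ times with $\tau=C_1\sqrt n$. For a large constant $C_1$, the total failure probability is below $\eta/2$.

Consider a fixed $d\times d$ matrix $M$. Each row of $M'=\mathsf W\Sigma_1M$ is a random signed sum with $\sigma^2\le\|M\|_2^2/d$, so it has norm at most $\tau\|M\|_2/\sqrt d$. Conditioning on $\Sigma_1$ gives the same bound for the rows of $UM$.

Next write $\Pi_jUM=\sum_u(\Sigma_2)_{uu}B_u$, where $B_u=\Pi_j\mathsf W|u\rangle\langle u|M'$. We have
$$\sum_uB_u^\dagger B_u=\frac bdM'^\dagger M',\qquad\sum_uB_uB_u^\dagger\le\max_u\|\langle u|M'\|^2\,\Pi_j .$$
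Outside the failure events, therefore,
$$\|\Pi_jUM\|_2\le\tau\sqrt{b/d}\,\|M\|_2,\qquad\|\Pi_jUM\|\le\tau\sqrt{b/d}\,\|M\|+\tau^2\|M\|_2/\sqrt d.\tag{B.3}$$

By (B.1) and Fact A.1, $\|K\|\le\tau\sqrt{2d/b}$. Since $\mathbb E\|K\|_2^2\le d$, Markov's inequality gives $\|K\|_2^2\le2d/\eta$ except with probability $\eta/2$. Apply (B.3) to $U'$ and $K^\dagger$. It shows that $M_j=KU'^\dagger\Pi_j$ satisfies
$$\|M_j\|=O(\tau^2),\qquad\|M_j\|_2=O(\tau\sqrt b).$$
Now apply (B.3) to $U$ and $M_j$, which are independent. This gives $\|\Pi_jUM_j\|=O(\tau^3\sqrt{b/d})$ for every $j$, proving the claim.

*Truncation.* The entries of $U^\dagger\Theta U'$ have degree at most 9 in the signs. By Cauchy–Schwarz and Fact A.2, the event $\|\Theta\|>\kappa$ contributes at most $\sqrt{9^9\eta}\;\mathbb E\xi=\mathbb E\xi/2$ to the mean of $\xi$. So some outcome has both $\|\Theta\|\le\kappa$ and $\xi\ge\mathbb E\xi/2$.

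By the singular value decomposition, the block-diagonal contraction $\Theta/\kappa$ is the average of two block-diagonal unitaries. By convexity, one of them satisfies $\mathcal Q(U^\dagger V_0U')\ge\mathbb E\xi/(2\kappa^2)$. Together with (B.2), this proves the lemma. ∎

The Kraus operators of an optimal channel may violate the second condition in (B.1). They do so only on a small output subspace, which we can afford to describe in full.

**Lemma B.3.** *For every $\rho$ there is a channel $\tilde T$ with $db\cdot\mathrm{poly}(n)$ gates such that*
$$F_{\tilde T}(\rho)\ge\frac{c_0\,b}{2d\,n^5}F_*(\rho).$$

*Proof.* Let $T$ be optimal, with Kraus operators $K_i$. Let $\mathcal Q_0(K)$ be the value of $F$ on $\rho$ for the map $K(\cdot)K^\dagger$. This is a positive semidefinite form, and $\sum_i\mathcal Q_0(K_i)=F_*$.

The operator $T(\mathbb 1)=\sum_iK_iK_i^\dagger$ has trace $d$. Split its spectrum into $[0,d/b]$ and the intervals $(\mu,2\mu]$, where $\mu$ runs over the powers of two with $d/b\le\mu<d$. This gives at most $n$ spectral projectors $P$. Since $\mathcal Q_0(K)\le n\sum_P\mathcal Q_0(PK)$, one of them satisfies
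$$\sum_i\mathcal Q_0(PK_i)\ge F_*/n^2.$$

We factor the map $PT(\cdot)P$ as $\Lambda\circ T'$, where $\Lambda$ is a channel and the Kraus operators of $T'$ obey (B.1).

* For the interval $[0,d/b]$, take $\Lambda=\mathrm{Id}$ and $G_i=PK_i$.
* For an interval $(\mu,2\mu]$, the rank of $P$ is at most $d/\mu\le b$. Choose an isometry $J:\mathbb C^{d/\mu}\to\mathbb C^d$ whose range contains that of $P$. Take
$$G_{i,l}=\mu^{-1/2}J^\dagger PK_i\otimes|l\rangle\quad(1\le l\le\mu),\qquad\Lambda=J\operatorname{Tr}_{\mathbb C^\mu}(\cdot)J^\dagger .$$
Then $\sum G_{i,l}^\dagger G_{i,l}\le\mathbb 1$ and $\sum G_{i,l}G_{i,l}^\dagger\le2\cdot\mathbb 1$.

Apply Lemma B.2, with $\mathcal Q(K)$ the value of $F$ on $\rho$ for the map $\Lambda(K(\cdot)K^\dagger)$. The unitary $U^\dagger V_0U'$ followed by $\Lambda$ has fidelity at least $c_0bF_*/(dn^5)$.

Apart from Hadamard gates, this channel uses $O(db)$ two-level unitaries: $O(d)$ for the sign matrices, $(d/b)\,O(b^2)$ for $V_0$, and $O(db)$ for $J$. Its fidelity is at least $2^{-O(n)}$ by (A.1). Compiling each factor to precision $2^{-O(n)}$ by Fact A.3(3) therefore loses at most a factor of two. ∎

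### B.3 Proof of Theorem II.2

If $T^{\otimes k}\in\mathcal T_{s,k}$, then $\Gamma_{s,k}(\rho)\le\log(F_*(\rho)/F_T(\rho))$, by additivity of $H_{\min}$. Let $db\,n^{C_2}$ bound the gate count in Lemma B.3. Note that $\log n=O(\log\log s)$ whenever $s\ge d$.

Suppose first that $s\ge dkn^{C_2}$. Let $b$ be the largest power of two not exceeding $s/(dkn^{C_2})$. Then $b\le d$, and Lemma B.3 applied to each copy gives
$$\Gamma_{s,k}\le\log(d/b)+O(\log n)=n-\log s+O(\log\log s).$$

Otherwise, let $N$ be the largest power of two not exceeding $\min\{d,\ c_1s/\log^3s\}$. For large $n$ we have $\log^3(2k)\le n$, so the circuit of Lemma B.1 has $O(kn+N\log^3N)$ gates. This is at most $s$ if $c_1$ is small and $C$ is large. Hence $\Gamma_{s,k}\le n-\log N+O(1)$. If $N<d$, then $\log N\ge\log s-O(\log\log s)$ by the choice of $N$. If $N=d$, the same bound follows from $d\le s<dkn^{C_2}$.

Finally, let $k=1$ and $s\le d/n$. Take the largest power of two $N\le c_1s\log s$. Then $N\le d$, and the first gate count in Lemma B.1 is at most $s$. This gives the sharper bound. ∎

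## C. Computationally Hidden Quantum Correlations: the Efficient Setting

### C.1 The ensemble

For $k\le s/n$, a channel in $\mathcal T_{s,k}$ involves $O(s)$ wires. So there are $2^{O(s\log s)}$ such channels, including the choice of output wires (compare [1, Lemma B.12]).

For $a\in\{0,1\}^{kn}$, let $Z^a$ be the corresponding product of Pauli $Z$ operators. Let $\mathcal M$ consist of the marginals of the density operators $Z^aM_TZ^a$ on nonempty subsets of the $k$ copies, for all $k\le s/n$, all $T\in\mathcal T_{s,k}$ and all $a$. Fix an integer $L\ge s$ with
$$|\mathcal M|\le2^L,\qquad L=O(s\log s).$$

Put $R=2^m$. Let $2^g$ be the least power of two exceeding $4L$, and let $\nu=\max\{n+m,g\}=O(n)$. The key is a uniformly random polynomial of degree less than $8L$ over $\mathbb F_{2^\nu}$. Embed $\{0,1\}^n\times\{0,1\}^m$ in this field, and let $f(x,r)\in\mathbb Z_{2^g}$ be the first $g$ bits of the value at $(x,r)$. The values of $f$ at up to $8L$ distinct points are independent and uniform.

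Set $z_{xr}=e^{2\pi if(x,r)/2^g}$, and let $\rho_f$ be the marginal on $AB$ of
$$\frac1{\sqrt{DR}}\sum_{x,r}z_{xr}\,|x\rangle_{AB}|r\rangle .$$
Its rank is at most $R$. We write $\Delta=\rho_f-\mathbb 1/D$, which has zero diagonal.

### C.2 The computational min-entropy

**Lemma C.1.** *For $1\le q\le4L$,*
$$\big\|\mathbb E\,\Delta^{\otimes q}\big\|\le D^{-q}\big(q/R+\sqrt{q/R}\big)^q.$$

*Proof.* The entry of $\mathbb E\Delta^{\otimes q}$ at $(\mathbf x,\mathbf y)$ vanishes if $x_i=y_i$ for some $i$. Otherwise it equals
$$(DR)^{-q}\sum_{\mathbf r}\mathbb E\prod_{i=1}^qz_{x_ir_i}\overline{z_{y_ir_i}} .$$
The phases involved are independent and $2^g>q$. So the expectation is 1 if the multisets $\{(x_i,r_i)\}$ and $\{(y_i,r_i)\}$ agree, and 0 otherwise.

When they agree, there is a permutation $\pi$ with $(y_i,r_i)=(x_{\pi(i)},r_{\pi(i)})$ for all $i$. It has no fixed point, $\mathbf r$ is constant on its cycles, and $\pi$ determines $\mathbf y$ from $\mathbf x$. Every row sum is thus at most $(DR)^{-q}a_q$, where
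$$a_j=\sum_{\pi\in S_j\text{ without fixed points}}R^{\,\mathrm{cycles}(\pi)}.$$
Distinguishing whether $j$ lies in a 2-cycle gives $a_j=(j-1)(a_{j-1}+Ra_{j-2})$, with $a_0=1$ and $a_1=0$. The number $\theta=q+\sqrt{qR}$ satisfies $\theta^2\ge q\theta+qR$, so induction gives $a_j\le\theta^j$ for $j\le q$. The matrix is symmetric with nonnegative entries, so its norm is at most its largest row sum. ∎

Put $\gamma=8L/R+4\sqrt{L/R}$. For $S\subseteq[k]$, let $\rho_{f,S}$ be the product state with $\rho_f$ on the copies in $S$ and $\mathbb 1/D$ on the others.

**Lemma C.2.** *With probability at least $1-2^{-L}$, for all $k\le s/n$, $T\in\mathcal T_{s,k}$, $a\in\{0,1\}^{kn}$ and $S\subseteq[k]$,*
$$F_T(Z^a\rho_{f,S}Z^a)\le D^{-k}(1+\gamma)^{|S|}.\tag{C.1}$$

*Proof.* Let $M\in\mathcal M$ act on $j$ copies. Since $j\le L$, there is an even $t$ with $2L\le jt\le4L$. As $M^{\otimes t}$ is a density operator, Lemma C.1 gives
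$$\mathbb E\big(\operatorname{Tr}M\Delta^{\otimes j}\big)^t=\operatorname{Tr}\big[M^{\otimes t}\,\mathbb E\Delta^{\otimes jt}\big]\le\Big(\frac{\gamma}{2D}\Big)^{jt}.$$
By Markov's inequality, $|\operatorname{Tr}M\Delta^{\otimes j}|\le(\gamma/D)^j$ except with probability $2^{-2L}$. Take a union bound over $\mathcal M$.

Now expand each factor $\rho_f=\mathbb 1/D+\Delta$ in (C.1). The term with $\Delta$ on exactly the copies in $S'\subseteq S$ is at most $D^{-k}\gamma^{|S'|}$. Summing over $S'$ proves the bound. ∎

### C.3 The information-theoretic min-entropy

**Lemma C.3.** *With probability at least $1-2/D$, we have $H_{\min}(A|B)_{\rho_f}\le-n_A+\log(R+2)$.*

*Proof.* Index the phases as $z_{yu}$, where $y\in[d]$ labels $B$ and $u\in[dR]$ labels the other registers. The marginal $\rho_B$ satisfies
$$\operatorname{Tr}\rho_B^2=\frac1{d^4R^2}\sum_{y,y',u,u'}z_{yu}\overline{z_{y'u}}\,z_{y'u'}\overline{z_{yu'}} .$$
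The terms with $y=y'$ or $u=u'$ equal 1, and there are at most $d^3R^2+d^3R$ of them. Let $\Xi$ be the sum of the other terms, which is real. Each monomial occurs in $\Xi$ twice, and distinct monomials are orthonormal by 8-wise independence. Hence $\mathbb E\Xi^2\le2d^4R^2$.

It follows that $\Xi\le d^3R$ except with probability $2/d^2$. In that case $\operatorname{Tr}\rho_B^2\le(1+2/R)/d$, and
$$H_{\min}(A|B)\le H(AB)-H(B)\le\log R+\log\operatorname{Tr}\rho_B^2\le-n_A+\log(R+2).\qquad∎$$

### C.4 Proofs of the separations

*Proof of Theorem III.3.* Apply Lemma C.2 with $a=0$ and $S=[k]$, and Lemma C.3. Since $1+\gamma\le(1+3\sqrt{L/R})^2$, both entropy bounds follow. The failure probability is at most $2^{-L}+2/D\le3\cdot2^{-n}$.

To prepare the state, create the uniform superposition, compute $f$, apply $g$ phase gates, uncompute, and discard $r$. The first $8L$ powers of the input are obtained in $O(\log L)$ rounds of parallel multiplications. Each multiplication takes $O(\nu^3)$ reversible gates, and each round has depth $O(\log s)$, including the copying of operands. The size is $O(L\nu^3)=O(sn^4)$ and the depth is $O(\log^2s)$.

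Only the $g$ phase gates need to be approximated over $\mathcal G$. With $\mathrm{poly}(n)$ further gates we get a state $\tilde\rho$ with $\|\tilde\rho-\rho_f\|\le D^{-2}$. Then $\tilde\rho\le\rho_f+D^{-1}(\mathbb 1/D)$, so (C.1) gives
$$F_T(\tilde\rho^{\otimes k})\le D^{-k}(1+\gamma+1/D)^k.$$
Also $F_*(\tilde\rho)\ge F_*(\rho_f)-D^{-2}\ge(1-1/D)F_*(\rho_f)$. Each bound changes by $O(k/D)$. ∎

*Proof of Theorem III.1.* Take $m=0$ in Theorem III.3. ∎

*Proof of Theorem III.2.* The upper bound follows from Theorem II.2 and $H^{(s)}_{\min}\le kn_A$. For the lower bound, take $m=\lfloor h+n_A\rfloor-1\ge1$ in Theorem III.3. Then $H_{\min}(A|B)\le-n_A+m+1\le h$. Since $2\log(1+\sqrt x)\le2+\max\{0,\log x\}$,
$$\frac1kH^{(s)}_{\min}(A^k|B^k)\ge\min\{n_A,\ h+n-\log(s\log s)\}-O(1).\qquad∎$$

## D. Separations for Gibbs States

A *block* consists of $\ell$ qubits of $A$ and $\ell$ qubits of $B$, and has dimension $D_0=4^\ell$. Suppose that $\ell$ divides $n_A$ and that $kn\le s\le D_0$. Apply Section C with $2\ell$ in place of $n$ and with $m=0$. This gives a pure block state $\psi$ with $F_*(\psi)\ge1/3$ that satisfies (C.1) with $\log(1+\gamma)=O(\log s)$.

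The $k$ copies of $AB$ contain $k'=kn_A/\ell\le s/(2\ell)$ blocks. So (C.1), with $D_0$ and $k'$ in place of $D$ and $k$, applies to all of them jointly.

### D.1 Ladders: proof of Theorem III.5

*(a)* Divide the ladder into consecutive blocks. Write $|\psi\rangle=\Phi|+\rangle^{\otimes2\ell}$ with $\Phi$ diagonal and unitary. Let $\mathsf H$ be the sum of the projectors $\Phi|-\rangle\langle-|_i\Phi^\dagger$ over all qubits $i$ of all blocks. These commute and have range $\ell$.

The vectors $Z^a|\psi\rangle^{\otimes n_A/\ell}$ form an eigenbasis, and the energy of each is the Hamming weight of $a$. Thus $\rho_\beta^{\otimes k}$ is a mixture of states covered by (C.1), and
$$H^{(s)}_{\min}(A^k|B^k)\ge k'\big(\ell-\log(1+\gamma)\big).$$
The ground state has weight $(1+e^{-\beta})^{-n}$ in $\rho_\beta$, so $F_*(\rho_\beta)\ge(1+e^{-\beta})^{-n}3^{-n_A/\ell}$. These are the two claims.

*(b)* Cut the ladder every $b=\lfloor c_2\log s\rfloor$ rungs, where $c_2$ is a small constant. For one of the $b$ possible offsets, at most $v=n\ell/b$ terms are cut. Delete these terms, and let $\rho'$ be the Gibbs state of the rest. It is a product over $O(n/b)$ segments. Since the terms commute,
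$$e^{-\beta v}\rho'\le\rho_\beta\le e^{\beta v}\rho' .$$
By (A.1) and Fact A.3(3), applied to a Stinespring isometry, $2^{O(b)}$ gates achieve half the optimal fidelity on any one segment. Doing this on all segments of all copies takes $kn2^{O(b)}\le s$ gates. Hence $\Gamma_{s,k}(\rho_\beta)\le2\beta v\log e+O(n/b)$. ∎

### D.2 Few-body Hamiltonians: proof of Theorem III.6

An ordinary history state gives inverse-polynomial weight to its unscrambled input, which would spoil the computational bound. We therefore use a history that unscrambles only one block at a time.

*The circuit.* Let $s=\max\{p,kn\}$, which is at most $D_0$ for large $n$. There are $\ell$ blocks. Evaluate the key polynomial one monomial at a time, by repeated squaring and multiplication followed by uncomputation. This needs only $O(\log n)$ field registers. So $\psi$ is prepared exactly by a circuit $U$ of $\mathrm{poly}(n)$ gates, each on at most three qubits, with a workspace of $O(\log n)$ blocks that starts and ends in $|0\rangle$.

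Reserve this workspace and one clock block, $r=O(\log n)$ blocks in total. The other blocks hold data. Let $U_j$ be $U$ acting on data block $j$ and the workspace. For each $j$ in turn, run $U_j^\dagger$ and then $U_j$. Let $t_j$ be the time at which $U_j^\dagger$ ends.

Choose a constant $w$ such that $N=\binom{2\ell}w$ exceeds the length of this circuit. Pad the circuit with identities to get gates $G_1,\dots,G_{N-1}$. List the clock strings of weight $w$ as $x_0,\dots,x_{N-1}$.

*The Hamiltonian.* Let $\mathsf H$ be the sum of the following positive semidefinite operators.

* The penalty $(\hat w-w)^2$, where $\hat w$ is the Hamming weight of the clock. It expands into terms on at most two qubits.
* For each $t$, the propagation term
$$\tfrac12\big(|x_t\rangle\langle x_t|+|x_{t-1}\rangle\langle x_{t-1}|-|x_t\rangle\langle x_{t-1}|\otimes G_t-|x_{t-1}\rangle\langle x_t|\otimes G_t^\dagger\big),$$
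where both clock strings are restricted to the union of their supports.
* For each $j$, and each qubit $i$ in data block $j$ or the workspace, the projector onto all ones on the support of $x_{t_j}$ and on qubit $i$.

Every term acts on at most $2w+3$ qubits and conserves $\hat w$. In the sector $\hat w=w$, the restricted clock operators agree with the unrestricted ones. In the other sectors $\mathsf H\ge1$. The history state
$$|\Psi\rangle=N^{-1/2}\sum_t|x_t\rangle|\Psi_t\rangle,\qquad|\Psi_t\rangle=G_t\cdots G_1\,|\psi\rangle^{\otimes(\ell-r)}|0\rangle,$$
has energy zero.

*The spectral gap.* In the sector $\hat w=w$, conjugate by $\sum_t|x_t\rangle\langle x_t|\otimes G_t\cdots G_1$. The propagation terms become half the Laplacian of a path with $N$ vertices. Since $G_{t_j}\cdots G_1=U_j^\dagger$, the checks for block $j$ become at least $|x_{t_j}\rangle\langle x_{t_j}|\otimes Q_j$, where
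$$Q_j=\mathbb 1-\psi_j\otimes|0\rangle\langle0|_{\mathrm{work}} .$$
The projectors $Q_j$ commute, and their common kernel is one-dimensional. We treat each joint eigenspace separately.

A unit clock vector $v$ has an entry of modulus at least $N^{-1/2}$. Telescoping and Cauchy–Schwarz give
$$|v_{t_j}|^2+\sum_t|v_t-v_{t-1}|^2\ge N^{-2}.$$
This handles every eigenspace in which some $Q_j$ equals 1. In the common kernel, the same inequality holds without the first term whenever $\sum_tv_t=0$. Therefore $\mathsf H\ge(\mathbb 1-\Psi)/(2N^2)$.

For $\beta\ge\beta_0=2N^2n$, the partition function thus lies in $[1,2]$, and
$$\Psi/2\le\rho_\beta\le\Psi+2^{-n}\mathbb 1 .\tag{D.1}$$

*The computational min-entropy.* The vectors $|x_t\rangle|\Psi_t\rangle$ are orthonormal, so $\Psi\le\sum_t|x_t\rangle\langle x_t|\otimes\Psi_t$. In each summand, all data blocks but at most one are in the state $\psi$. We bound the state of the remaining $r+1$ blocks by the identity.

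By (D.1), $\rho_\beta$ is then at most $D_0^{r+1}$ times a sum of $N+1$ product states whose factors are $\psi$ or $\mathbb 1/D_0$. Expanding the tensor power and applying (C.1), every $T\in\mathcal T_{s,k}$ satisfies
$$F_T(\rho_\beta^{\otimes k})\le2^{-nk}\big[(N+1)D_0^{r+1}(1+\gamma)^\ell\big]^k=2^{-k(n-O(\sqrt n\log n))}.$$
Since $p\le s$, this gives the bound on $H^{(p)}_{\min}$.

*The information-theoretic min-entropy.* Tracing out the clock removes the cross terms of $\Psi$. By (D.1) and the term $t=0$, the marginal of $\rho_\beta$ on the data blocks is at least $\psi^{\otimes(\ell-r)}/(2N)$. Apply the optimal channel for $\psi$ on each data block, and output a maximally mixed state on each reserved block. This gives
$$F_*(\rho_\beta)\ge\frac{3^{-\ell}D_0^{-r}}{2N}=2^{-O(\sqrt n\log n)}.$$
Additivity of $H_{\min}$ completes the proof. ∎
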